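# The Size of the Discontinuity in Minimax Risk for Nonregular Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local asymptotic minimax risk for a nondifferentiable transform of a regular parameter can jump at a kink. This paper asks by what factor the risk at the kink exceeds the worst risk at the regular points next to it. All estimators are allowed. The loss is either the indicator of an error above $c$ standard errors or the power loss of order $c^2$, and $c$ is large. There are two main results. First, for locally piecewise linear transforms the factor converges to half the spectral radius of a graph whose edges are the steepest segments of the transform. The limit is either $1$ or at least $3/(2\sqrt2)$, and it is approached by a plug-in estimator whose bias adjustment counts walks in the graph. Second, for every Lipschitz, directionally differentiable, translation-scale equivariant map on $\mathbf R^d$ the factor is $O(c^{(d-2)/2})$, and this order is attained.

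**Key words.** Nonregular Parameters; Local Asymptotic Minimax Risk; Fixed-Length Confidence Intervals; Spectral Radius; Translation-Scale Equivariant Maps

## 1. Introduction

For a regular parameter, one number describes the difficulty of estimation. By the theory of Hájek (1972) and Le Cam (1972), the variance bound determines the local asymptotic minimax risk under every bowl-shaped loss. This description fails for parameters such as the largest of several treatment effects or an intersection bound (Chernozhukov, Lee and Rosen (2013)), which have no regular estimator at a tie (Hirano and Porter (2012)).

Song (2014a, 2014b) studied such parameters in the form
$$\theta=(f\circ g)(\beta),$$
with $\beta\in\mathbf R^d$ regular, $g$ translation-scale equivariant, and $f$ having finitely many kinks. Song (2014b) pointed out that the minimax risk is discontinuous in the true probability. Part of this discontinuity has a simple cause, namely that the variance bound differs between the sides of a kink. This paper is about the remaining part: *how much harder is the kink than its hardest side?*

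The existing results do not determine this factor. Song's formula is the risk of the best plug-in estimator with a constant bias adjustment, and Fang (2014) and Ponomarev (2022) optimize over other classes of shifted plug-in estimators. Takatsu and Kuchibhotla (2024) give lower bounds valid for all estimators, but not a general formula for the minimax risk at a kink. Exact results, such as those of Blumenthal and Cohen (1968) for the larger of two means, concern special cases. For the largest of $d$ normal means, Dudewicz and Tong (1971) found the best fixed-length interval among the shifts of the largest observation (see also Tong (1973) and Bishop (1980)).

This paper considers losses that emphasize large errors, in the tradition of Bahadur (1960). One is the power loss of high order. The other is the noncoverage of a fixed-length interval at a high confidence level, a loss that Song (2014b) excludes. The logarithmic asymptotics of large deviation efficiency (Puhalskii and Spokoiny (1998)) are too coarse to detect the factor in question. We need the risk up to a factor $1+o(1)$, a precision that Ermakov (2012) studied for regular parameters.

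The answer is that a regular parameter has two tails, while a piecewise linear kink has $\lambda$ tails, where $\lambda$ is the spectral radius of an explicit graph. That is, the smallest worst-case probability of an error above $c$ standard errors is $(\lambda+o(1))\bar\Phi(c)$ in place of $2\bar\Phi(c)$. For $d\ge3$ tied means with independent, equally precise estimators, $\lambda=d/\sqrt{d-1}$ for the maximum, and $\lambda=(d+1)/2$ for the median when $d$ is odd. When the kink is curved, the number of tails can grow with $c$, and this paper finds the largest possible order of growth.

Section 2 introduces the parameters and the graph. Section 3 treats piecewise linear transforms, and Section 4 general ones. Section 5 concludes. Proofs are in the Appendix.

As for notation, $\xi$ is a standard normal vector, $\phi$ is the standard normal density in any dimension, and $\bar\Phi(c)\equiv P\{\xi_1>c\}$. Vector norms are Euclidean and matrix norms are operator norms. A scalar added to a vector is added to each entry. Throughout, $d\ge2$.

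## 2. Nonregular Parameters and Their Steepest Segments

### 2.1. The Transforms and the Model

We work in the framework of Song (2014b).

**Assumption 1:** (i) The map $g:\mathbf R^d\to\mathbf R$ is Lipschitz and directionally differentiable, with $g(x+b)=g(x)+b$ for $b\in\mathbf R$ and $g(ux)=ug(x)$ for $u\ge0$.

(ii) The map $f:\mathbf R\to\mathbf R$ is Lipschitz and continuously differentiable off a finite set, and $f'$ has one-sided limits everywhere. At the true value $\beta_0$, the larger absolute one-sided derivative of $f$ at $g(\beta_0)$, denoted by $\bar f'$, is positive.

**Assumption 2:** (i) The experiments $\{P_{n,h}:h\in H\}$ are locally asymptotically normal, where $H$ is a Hilbert space.

(ii) $\sqrt n(\beta_n(h)-\beta_0)\to(\langle\dot\beta_j^*,h\rangle)_{j\le d}$ for some $\dot\beta^*_j\in H$ whose Gram matrix $\Sigma$ is invertible.

(iii) There is an estimator $\tilde\beta$ such that $\sqrt n(\tilde\beta-\beta_n(h))\to_d N(0,\Sigma)$ under $P_{n,h}$ for each $h$.

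Let $\tilde g_0$ be the directional derivative of $g$ at $\beta_0$. It is again Lipschitz and translation-scale equivariant. Let $\sigma>0$ be the Lipschitz constant of $x\mapsto\tilde g_0(\Sigma^{1/2}x)$, and define
$$\psi(x)\equiv\tilde g_0(\Sigma^{1/2}x)/\sigma,\qquad v\equiv\bar f'\sigma .$$

We call $\psi$ *piecewise linear* if it is linear on each of finitely many full-dimensional polyhedral cones that cover $\mathbf R^d$. This holds whenever $g$ is built from linear maps by maxima, minima and sums. For such $g$, with $\Sigma$ held fixed, $v^2$ is the upper limit of the variance bounds for $\theta$ at regular points approaching $\beta_0$. When $\psi$ is piecewise linear, $\mathcal S$ denotes the set of its gradients of norm one, and $m\equiv|\mathcal S|\ge1$.

### 2.2. The Graph of Steepest Segments

Let $G$ be the graph on $\mathbf R^d$ in which $\mu$ and $\nu$ are adjacent when
$$|\psi(\nu)-\psi(\mu)|=\|\nu-\mu\|=2 .$$
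Its edges are pieces of what optimal transport theory calls transport rays (Evans and Gangbo (1999)). The *spectral radius* $\lambda$ of $G$ is the supremum, over finite subgraphs, of the largest eigenvalue of the adjacency matrix.

A neighbor of $\mu$ is *upper* or *lower* according as $\psi$ is larger or smaller there. Let $\Delta_+$ and $\Delta_-$ be the largest numbers of upper and of lower neighbors of a vertex.

**Examples 1:** (a) If $\psi$ is linear, $G$ is a disjoint union of doubly infinite paths, and $\lambda=2$.

(b) If $\psi(x)=\max(x)$, then $d$ infinite paths leave the origin along the coordinate axes.

(c) If $\psi$ is the median of three numbers, the six nonconstant points of $\{0,2\}^3$ form a cycle.

## 3. The Size of the Discontinuity

### 3.1. Loss Functions

Every result below holds for each of the two families
$$\tau_c(x)=1\{x>c\}\qquad\text{and}\qquad\tau_c(x)=(x/c)^{c^2}.$$
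The second is a multiple of the power loss of order $p=c^2$. With $\theta_n(h)\equiv f(g(\beta_n(h)))$, let
$$\mathcal R_c(\hat\theta)\equiv\sup_{M,I}\ \limsup_{n\to\infty}\ \max_{h\in I}\mathbf E_h\Big[M\wedge\tau_c\big(\sqrt n\,|\hat\theta-\theta_n(h)|/v\big)\Big],$$
where $M<\infty$ and $I$ ranges over the finite subsets of $H$. Our object is
$$J(c)\equiv\frac{\inf_{\hat\theta}\mathcal R_c(\hat\theta)}{\rho_c},\qquad\rho_c\equiv\mathbf E\,\tau_c(|\xi_1|),$$
where the infimum is over all sequences of estimators. The denominator is the minimax risk of a regular parameter with variance bound $v^2$. In particular, $J(c)=1$ at regular points.

### 3.2. The Limit and an Optimal Estimator

**Theorem 1:** *Under Assumptions 1–2, if $\psi$ is piecewise linear, then*
$$\lim_{c\to\infty}J(c)=\lambda/2 .$$

The limit is the same for both losses, and it does not depend on $f$. The lower bound uses priors proportional to the square of a Perron vector of a finite subgraph. For a bounded scalar mean under the indicator loss, priors spaced by the length of the interval were used by Zeytinoglu and Mintz (1984).

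We now construct the estimator. Fix an integer $K$ and a small $\eta>0$. For $a\in\mathcal S$ define
$$D_a(x)\equiv1-\psi(x+a)+\psi(x)\ge0,\qquad u_a(x)\equiv\min\{1,(2-D_a(x)/\eta)^+\}.$$
Thus $u_a(x)$ is a continuous indicator that the step from $x$ to $x+a$ is nearly steepest. A smoothed adjacency operator is
$$(AF)(\mu)\equiv\sum_{a\in\mathcal S}\big[u_a(\mu)u_a(\mu+a)F(\mu+2a)+u_a(\mu-2a)u_a(\mu-a)F(\mu-2a)\big].$$
The function $N_j\equiv(I+A)^j1$ counts weighted walks of length $j$ that are allowed to pause. Put $W\equiv(N_0N_1\cdots N_{K-1})^{1/K}$ and
$$s(x)\equiv\log\frac{\eta+\sum_{a\in\mathcal S}u_a(x)W(x+a)}{\eta+\sum_{a\in\mathcal S}u_a(x-a)W(x-a)}.\tag{3.1}$$
With $X_n\equiv\sqrt n\,\Sigma^{-1/2}(\tilde\beta-\beta_0)$, the estimator is
$$\hat\theta_G\equiv f\Big(g(\tilde\beta)+\frac{\sigma\,s(X_n/c)}{c\sqrt n}\Big).$$

**Theorem 2:** *Under the conditions of Theorem 1, let $\varepsilon>0$. If $K$ is large enough, and $\eta$ is small enough given $K$, then*
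$$\limsup_{c\to\infty}\mathcal R_c(\hat\theta_G)/\rho_c\le\lambda/2+\varepsilon .$$

When $g$ itself is piecewise linear, the estimator does not require knowledge of $\beta_0$. With probability tending to one, $s(X_n/c)$ is a continuous function of finitely many rescaled increments of $g$ within $O(n^{-1/2})$ of $\tilde\beta$. Its only other inputs are $\Sigma$ and the list of steepest pieces at $\beta_0$. Given a $\sqrt n$-consistent $\hat\Sigma$, take the pieces within $n^{-1/3}$ of $\tilde\beta$ and keep those whose estimated variance is within $n^{-1/3}$ of the largest. This list is correct with probability tending to one, so the limit distributions are unchanged.

### 3.3. The Smallest Discontinuity and Constant Bias Adjustment

In our normalization, the risk formula of Song (2014b) is
$$J_0(c)\equiv\rho_c^{-1}\inf_{b\in\mathbf R}\sup_{\mu\in\mathbf R^d}\mathbf E\,\tau_c(|\psi(\mu+\xi)-\psi(\mu)+b|).$$
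It turns out to depend, in the limit, only on the degrees of $G$. Let $\Delta\equiv\max\{\Delta_+,\Delta_-,2\}$ and
$$\kappa\equiv\begin{cases}\Delta/\sqrt{\Delta-1},&\text{if }\min\{\Delta_+,\Delta_-\}=1,\\ \sqrt{\Delta_+\Delta_-},&\text{otherwise.}\end{cases}$$

**Theorem 3:** *Under the conditions of Theorem 1, $J_0(c)\to\kappa/2$, and*
$$\Delta/\sqrt{\Delta-1}\le\lambda\le\kappa .$$
*Hence $J(c)\to1$ if no vertex of $G$ has three neighbors, and otherwise $\lim_cJ(c)\ge3/(2\sqrt2)$.*

Thus the limiting jump is either absent or larger than six percent. The following examples are verified in the Appendix. In (b) and (c), $\Sigma=I$ and all entries of $\beta_0$ are equal.

**Examples 2:** (a) Let $g(x)=\max(x)$, with $\Sigma$ and $\beta_0$ arbitrary. Then $m$ counts the binding entries that have the largest variance among the binding entries. We have $\lambda=\kappa=2$ if $m=1$, and otherwise
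$$\lambda=\kappa=m/\sqrt{m-1},$$
whatever the correlations. So the noncoverage probability of the Dudewicz–Tong interval is minimax among all fixed-length intervals, up to a factor $1+o(1)$. The smallest positive jump occurs at $m=3$.

(b) If $g$ is the $k$-th largest entry and $1<k<d$, then $\lambda=\kappa=\sqrt{k(d-k+1)}$. The median of three has no jump in the limit, although the maximum of three has one.

(c) Let $g(x)=\max\{\min(x_1),x_2\}$, where the disjoint subvectors $x_1$ and $x_2$ have $k\ge2$ and $l=d-k\ge1$ entries. Then $\kappa=\sqrt{k(l+1)}$, whereas $\lambda=z+1/z$ with $z\ge1$ solving
$$z^4-(d-2)z^2-(l-1)=0 .$$
For $k=l\to\infty$ we have $\lambda\sim\sqrt d$ and $\kappa\sim d/2$. Hence $J_0$ is the optimum among constant adjustments, but is not in general a lower bound for all estimators.

Next, let $g$ be any expression in the entries of $x$ formed by maxima and minima. Its restriction $F$ to $\{0,1\}^d$ is a monotone Boolean function. The *spectral sensitivity* $\lambda_F$ is the spectral radius of the graph formed by the edges of the cube along which $F$ changes. This quantity underlies Huang's (2019) proof of the sensitivity conjecture, and was named and studied by Aaronson et al. (2021).

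**Theorem 4:** *For such $g$, if $\Sigma=I$ and all entries of $\beta_0$ are equal, then*
$$\lambda_F\le\lambda\le\lambda_F+\sqrt{\lambda_F}.$$
*If each entry appears exactly once in the expression, then $\sqrt d\le\lambda\le\sqrt d+d^{1/4}$.*

## 4. The Largest Discontinuity

### 4.1. General Transforms

Without piecewise linearity, a point may have a continuum of steepest directions. The next result covers every transform allowed by Assumption 1. Write $\bar x$ for the average of the entries of $x$.

**Theorem 5:** *Under Assumptions 1–2,*
$$\limsup_{c\to\infty}c^{-(d-2)/2}J(c)<\infty .$$
*If $g(x)=\bar x+\|x-\bar x\|$, $\Sigma=I$ and all entries of $\beta_0$ are equal, then also $\liminf_{c\to\infty}c^{-(d-2)/2}J(c)>0$.*

The worst order therefore occurs for a mean plus a multiple of a standard deviation. In that example the unadjusted plug-in estimator has relative risk of order at least $c^{d-2}$. The theorem says that this exponent can be halved for every $g$, however its kinks are arranged.

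### 4.2. Discussion

To see where an eigenvalue comes from, magnify $G$ by the factor $c$. An estimator can remove, at a negligible cost, every source of large errors except observations near the midpoint of an edge. There it must favor one endpoint over the other. Raising the estimate by $(\log w)/c$ multiplies the risk that the edge imposes on its lower endpoint by $w$, and divides the risk imposed on its upper endpoint by $w$. The minimax problem becomes that of choosing edge weights to minimize
$$\sup_\mu\Big[\sum_{e\text{ going up from }\mu}w_e+\sum_{e\text{ going down from }\mu}1/w_e\Big].\tag{4.1}$$
For a finite graph the minimum is the spectral radius, by the Schur test. Our graph has uncountably many components, and the data cannot distinguish nearby ones, so the weights must vary continuously with the edge. The walk counts in (3.1) achieve this.

## 5. Conclusion

This paper measures the discontinuity in the local asymptotic minimax risk under losses that emphasize large errors. For piecewise linear transforms the limiting factor is half a spectral radius, and in general its largest order is $c^{(d-2)/2}$. The results are limits in $c$, taken after the limit in $n$. They do not give the factor under squared error loss, and $J(c)\to1$ does not imply that $J(c)=1$ at a finite $c$. The best constant in Theorem 5 also remains open.

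## 6. Appendix: Mathematical Proofs

Let $\Psi_c(y)$ be $1\{y\ge c\}$ for the first loss and $(y^+/c)^{c^2}$ for the second. It is nondecreasing, and $\Psi_c(y)\le e^{cy-c^2}$. Exponential tilting gives, for any vector $a$, scalar $b$ and Borel set $B$,
$$\mathbf E[\Psi_c(a'\xi+b);\ \xi\in B]\le e^{cb-c^2+c^2\|a\|^2/2}\,P\{\xi+ca\in B\}.\tag{6.1}$$
For the two losses, $\rho_c\sim2\phi(c)/c$ and $\rho_c\sim\sqrt2\,e^{-c^2/2}$ respectively. Moreover, uniformly over bounded $s$,
$$\mathbf E\,\Psi_c(\xi_1+s/c)=(e^s+o(1))\rho_c/2 .\tag{6.2}$$
For the first loss these facts follow from Mills' ratio. For the second, the left side of (6.2) equals
$$e^{s-c^2/2}\int\big[(1+y/c)_+^{c^2}e^{-cy}\big]\phi(y-s/c)\,dy,$$
and the bracket is at most one and converges to $e^{-y^2/2}$.

The first lemma is the usual reduction to the limit experiment.

**Lemma A1:** (i) *$\rho_cJ(c)$ is at least the Bayes risk, under $\tau_c$ and any finitely supported prior, of estimating $\psi(\mu)$ from $\mu+\xi$.*

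(ii) *For every Borel $\delta$, $\rho_cJ(c)\le\sup_\mu\mathbf E\,\Psi_c(|\delta(\mu+\xi)-\psi(\mu)|)$. If $\delta$ is continuous, the right side bounds $\mathcal R_c(\hat\theta)$ for any $\hat\theta=f(g(\beta_0)+\sigma\{\delta(X_n)+o_P(1)\}/\sqrt n)$.*

**Proof:** (i) With $h_\mu=\mu'\Sigma^{-1/2}\dot\beta^*$, the experiments $\{P_{n,h_\mu}\}$ converge to $\{N(\mu,I)\}$. Translating the prior along $\Sigma^{-1/2}\mathbf 1_d$ adds a constant to $\psi$ and preserves the Bayes risk. So we may assume that the support lies on the side of $\{\psi=0\}$ on which $f$ has absolute slope $\bar f'$. Then $\sqrt n\{\theta_n(h_\mu)-f(g(\beta_0))\}/v\to\pm\psi(\mu)$ on the support, with a common sign.

Clip $\sqrt n\{\hat\theta-f(g(\beta_0))\}/v$ to a bounded interval containing these limits in its interior. For large $n$ this does not increase the loss, and it makes the truncation at a large $M$ inactive. By Prohorov's theorem and Le Cam's third lemma, the clipped statistics converge in law under every $h_\mu$ along a subsequence. By the asymptotic representation theorem (van der Vaart (1998), Theorem 9.3), the limits are the laws of a randomized estimator in $\{N(\mu,I)\}$. Lower semicontinuity of $\tau_c$ gives (i).

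(ii) Under $P_{n,h}$ we have $X_n\to_d\mu+\xi$ and $\sqrt n\{g(\beta_n(h))-g(\beta_0)\}\to\sigma\psi(\mu)$ for some $\mu$. The Lipschitz constant of $f$ on shrinking neighborhoods of $g(\beta_0)$ tends to $\bar f'$. The claim for continuous $\delta$ follows from the portmanteau theorem, since $\Psi_c$ is upper semicontinuous.

For Borel $\delta$, take continuous $\delta_j$ with $\mathbf E[1\wedge|\delta_j-\delta|(\xi)]\le2^{-j}$. Let $j_n\to\infty$ so slowly that $\mathbf E_0[1\wedge|\delta_{j_n}-\delta_j|(X_n)]\le2^{2-j}$ for all $j\le j_n$. By contiguity, $\delta_{j_n}(X_n)\to_d\delta(\mu+\xi)$ under every $h$, and the same argument applies. $\blacksquare$

**Lemma A2:** (i) *If $\mu+2a$ is an upper neighbor of $\mu$, then $\psi$ has gradient $a$ at $\mu+a$. Hence distinct edges have distinct midpoints. A vertex with both an upper and a lower neighbor has exactly one of each, and the three points are collinear.*

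(ii) *If $\psi$ is piecewise linear, then in* (i) *we have $a\in\mathcal S$, and $\psi$ is linear near $\mu+a$.*

(iii) *Let $\psi$ be piecewise linear and let $E\subset\mathbf R^d\times\mathcal S$ be finite. For all small $\eta$, every $\mu$ admits a point $\mu^*$ such that, for $(q,a)\in E$, $D_a(\mu+q)\le2\eta$ implies $D_a(\mu^*+q)=0$.*

**Proof:** (i) The function $\psi(x)$ lies between $\psi(\mu+2a)-\|x-\mu-2a\|$ and $\psi(\mu)+\|x-\mu\|$. At $\mu+a$ these bounds have the same value and the same gradient $a$. If $\mu-2b$ is a lower neighbor, then $4\le2\|a+b\|$, so $b=a$.

(ii) A piecewise linear function agrees near each point with its first-order directional expansion.

(iii) For $E'\subset E$, the function $\mu\mapsto\sum_{(q,a)\in E'}D_a(\mu+q)$ is nonnegative, and is affine on each of finitely many closed polyhedra covering $\mathbf R^d$. It attains its infimum, as a bounded linear program does. Choose $\eta$ so that $2\eta|E|$ is below all the positive infima, and apply this to $E'=\{(q,a):D_a(\mu+q)\le2\eta\}$. $\blacksquare$

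**Lemma A3:** *There are constants $q_T>0$, tending to one as $T\to\infty$, with the following property. Fix $T>0$. For each $c$, take a finite subgraph of $G$ whose edge midpoints are at least $4T/c$ apart. Let $w$ be a positive unit vector on its vertices, with $|\log(w_\nu/w_\mu)|\le\sqrt c$ along edges. Then*
$$J(c)\ge(q_T-o(1))\sum_{\text{edges }\{\mu,\nu\}}w_\mu w_\nu .$$

**Proof:** Let $c_1=c+c^{-2}$, and put prior mass $w_\mu^2$ at $c_1\mu$. For an edge from $\mu$ up to $\nu=\mu+2a$, consider the cylinder of points
$$x=c_1(\mu+a)+ya+z,\qquad|y|\le T,\quad z\perp a,\quad\|z\|\le T .$$
The cylinders are disjoint. In the Bayes risk, keep on each cylinder only the two terms belonging to its edge. Their weighted densities are
$$w_\mu w_\nu\,e^{-c_1^2/2}\phi(y)\phi(z)\,e^{\mp\ell},\qquad\ell\equiv c_1y+\log(w_\nu/w_\mu).$$
The two targets differ by $2c_1>2c$, so the absolute errors $r_0,r_1$ of any decision satisfy $r_0+r_1>2c$. Let $L\equiv e^{-\ell}\tau_c(r_0)+e^{\ell}\tau_c(r_1)$.

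For the first loss, $L\ge e^{-|\ell|}$, and $\int_{-T}^T\phi(y)e^{-|\ell|}dy\sim2\phi(0)/c$. For the second, Hölder's inequality with $p=c^2$ gives
$$L\ge2\big[\cosh(\ell/(p-1))\big]^{-(p-1)}\ge2e^{-\ell^2/(2(p-1))}\to2e^{-y^2/2}.$$
Both limits are uniform over the edges. Let $q_T\equiv P\{\chi^2_{d-1}\le T^2\}\,P\{|\xi_1|\le\sqrt2\,T\}$. In either case, the cylinder contributes at least $(q_T-o(1))w_\mu w_\nu\rho_c$. Now apply Lemma A1(i). $\blacksquare$

**Lemma A4:** *Let $\psi$ be piecewise linear, let $s$ be bounded and Lipschitz, and let $\eta>0$. Put $\delta(x)=\psi(x)+s(x/c)/c$. Then, uniformly in $\mu$,*
$$\frac2{\rho_c}\mathbf E\,\Psi_c(|\delta(c\mu+\xi)-\psi(c\mu)|)\le\sum_{a\in\mathcal S:\,D_a(\mu)\le\eta}e^{s(\mu+a)}+\sum_{a\in\mathcal S:\,D_a(\mu-a)\le\eta}e^{-s(\mu-a)}+o(1).\tag{6.3}$$

**Proof:** Let $Y=\delta(c\mu+\xi)-\psi(c\mu)$, so that $\Psi_c(|Y|)=\Psi_c(Y)+\Psi_c(-Y)$. We bound the first term; the second is symmetric. Partition the sample space according to the gradient $a$ of $\psi$ that maximizes $a'\xi$. On the part belonging to $a$,
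$$Y\le a'\xi+s(\mu+\xi/c)/c .$$
If $\|a\|<1$, this part contributes $o(\rho_c)$ by (6.1). If $a\in\mathcal S$, then by (6.1) its intersection with $\{\|\xi-ca\|>\sqrt c\}$ also contributes $o(\rho_c)$.

On $\{\|\xi-ca\|\le\sqrt c\}$ we have $s(\mu+\xi/c)=s(\mu+a)+O(c^{-1/2})$. So (6.2) bounds the contribution by $(e^{s(\mu+a)}+o(1))\rho_c/2$. If in addition $D_a(\mu)>\eta$, then on this event, for large $c$,
$$Y\le(1-\eta)c+\sqrt c+O(1/c)\le a'\xi-\eta c/2,$$
and the contribution is $o(\rho_c)$ by (6.1). None of the error terms depends on $\mu$. $\blacksquare$

**Proof of Theorem 2:** Let $Q=\{2\sum_{a\in\mathcal S}n_aa:n_a\in\mathbf Z,\ |n_a|\le K\}$, so that $|Q|\le(2K+1)^m$. Every walk counted by $N_K(\mu)$ stays in $\mu+Q$. By translation equivariance, $\mathcal S$ does not contain both $a$ and $-a$. Hence the matrix of $A$ on $\mu+Q$ is symmetric with entries in $[0,1]$.

Apply Lemma A2(iii) to the pairs $(q,a)$ and $(q+a,a)$ with $q\in Q$ and $a\in\mathcal S$. For small $\eta$ and every $\mu$, this matrix is entrywise at most the adjacency matrix of $G$ on $\mu^*+Q$. Its norm is therefore at most $\lambda$, and
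$$N_K(\mu)\le(2K+1)^{m/2}(1+\lambda)^K .$$
By Hölder's inequality, $(I+A)W\le(N_1\cdots N_K)^{1/K}=N_K^{1/K}W$. Consequently
$$AW\le\lambda_KW,\qquad\lambda_K\equiv(2K+1)^{m/(2K)}(1+\lambda)-1,$$
and $\lambda_K\to\lambda$ as $K\to\infty$.

The function $W\ge1$ is bounded and Lipschitz, and so is $s$ in (3.1). Suppose that $D_a(\mu)\le\eta$, so that $u_a(\mu)=1$. At $x=\mu+a$ the denominator in (3.1) is at least $W(\mu)$. If $u_b(x)>0$, then
$$\|a+b\|\ge\psi(\mu+a+b)-\psi(\mu)>2-3\eta,$$
which forces $b=a$ for small $\eta$, since $\mathcal S$ is finite. Therefore
$$e^{s(\mu+a)}\le\eta+u_a(\mu)u_a(\mu+a)W(\mu+2a)/W(\mu).$$
In the same way, $D_a(\mu-a)\le\eta$ implies
$$e^{-s(\mu-a)}\le\eta+u_a(\mu-2a)u_a(\mu-a)W(\mu-2a)/W(\mu).$$
The two sums in (6.3) thus total at most $2m\eta+AW(\mu)/W(\mu)\le2m\eta+\lambda_K$.

Finally, $\sqrt n\{g(\tilde\beta)-g(\beta_0)\}=\sigma\psi(X_n)+o_P(1)$. So Lemma A1(ii) applies to $\hat\theta_G$, with $\delta$ as in Lemma A4. $\blacksquare$

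**Proof of Theorem 1:** Fix a finite connected subgraph with largest eigenvalue $\lambda_0$ and unit Perron vector $w$. Then $\sum_{\text{edges}}w_\mu w_\nu=\lambda_0/2$. The midpoints are distinct by Lemma A2(i), so for each $T$, Lemma A3 applies for large $c$. Letting $T\to\infty$ and $\lambda_0\to\lambda$ gives $\liminf_cJ(c)\ge\lambda/2$. Theorem 2 gives the reverse bound. $\blacksquare$

**Proof of Theorem 3:** Let $k(w)\equiv\max\{\Delta_+w,\ \Delta_-/w,\ w+1/w\}$. We first check that $\min_{w>0}k(w)=\kappa$. If $\Delta_+,\Delta_-\ge2$, the minimizer is $\sqrt{\Delta_-/\Delta_+}$, because $\Delta_++\Delta_-\le\Delta_+\Delta_-$. If $\Delta_-=1$, it is $(\Delta-1)^{-1/2}$. The case $\Delta_+=1$ is symmetric.

Apply Lemma A4 with the constant $s=\log w$, and Lemma A2(iii) with the pairs $(0,a)$ and $(-a,a)$. By homogeneity, each term in (6.3) corresponds to a neighbor of $2\mu^*$. By Lemma A2(i), the sums total at most $k(w)$. Hence $\limsup_cJ_0(c)\le\kappa/2$.

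Conversely, let $\mu$ have $n_+$ upper and $n_-$ lower neighbors, and let $b=s/c$ with $s$ fixed. For an upper neighbor $\mu+2a$ and large $c$, Lemma A2(ii) shows that the error at $c\mu$ equals $a'\xi+s/c$ on $\{\|\xi-ca\|\le\sqrt c\}$. These events are disjoint. By (6.1) and (6.2), positive errors contribute at least $(n_+e^s-o(1))\rho_c/2$. Likewise, negative errors contribute at least $(n_-e^{-s}-o(1))\rho_c/2$.

Each of these two contributions is monotone in $s$, so the bounds extend to sequences $s_c$ converging in $[-\infty,\infty]$. Some vertex has $n_+=\Delta_+$, and some vertex has $n_-=\Delta_-$. A point deep inside a cone with gradient in $\mathcal S$ has $n_+=n_-=1$. Hence $\liminf_cJ_0(c)\ge\kappa/2$.

For an edge $e$ from $\mu$ up to $\nu$, we have $2y_\mu y_\nu\le w_ey_\mu^2+y_\nu^2/w_e$. Summing over edges shows that (4.1) bounds $\lambda$ for any positive weights. Constant weights give $\lambda\le\kappa$.

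The largest degree in $G$ is $\Delta$. If $\mu$ has $\Delta$ neighbors, then by homogeneity $\Delta$ otherwise disjoint paths of $N$ edges leave $N\mu$. Give the value $(\Delta-1)^{-j/2}$ to their vertices at distance $j$ from $N\mu$. As $N\to\infty$, the Rayleigh quotient tends to $\Delta/\sqrt{\Delta-1}$. This quantity is increasing in $\Delta\ge2$, and $\kappa=2$ when $\Delta=2$, which proves the last claim. $\blacksquare$

**Verification of Examples 2:** (a) Here $\psi$ is convex. If $\mu-2a$ is a lower neighbor of $\mu$ and $b$ is a subgradient at $\mu$, then $b'a\ge1$, so $a=b$. Thus $\Delta_-=1$. The origin has the $m$ upper neighbors $2a$, $a\in\mathcal S$, so $\Delta_+=m$. Apply Theorem 3.

(b) A vertex with an upper neighbor has exactly $k-1$ entries above $g(\mu)$, and the entry that moves is one of the others. So $\Delta_+\le d-k+1$, and similarly $\Delta_-\le k$. The points of $\{0,2\}^d$ with $k-1$ or $k$ nonzero entries form a biregular bipartite subgraph with these degrees. Its largest eigenvalue is $\sqrt{k(d-k+1)}=\kappa$.

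(c) Among the edges going up from a vertex, at most one moves an entry of $x_1$, and at most $l$ move entries of $x_2$. The edges going down are either a single edge moving $x_2$, or at most $k$ edges moving $x_1$.

Put $\Lambda=z+1/z$. The equation for $z$ says that $k/\Lambda+l/z=\Lambda$. Also, $z^2\ge d-2\ge k-1$ gives $k/\Lambda+\Lambda/k\le\Lambda$. Give weight $k/\Lambda$ to edges moving $x_1$ and weight $1/z$ to edges moving $x_2$. Then (4.1) is at most $\Lambda$, so $\lambda\le\Lambda$.

For the converse, take the vertex $x_1=2$, $x_2=0$, its $k$ lower neighbors, and the $l$ infinite paths that leave each neighbor by raising one entry of $x_2$. Assign the value $k/\Lambda$ to the first vertex, $1$ to its neighbors, and $z^{-j}$ along the paths. This is an eigenvector of the tree with eigenvalue $\Lambda$, and its truncations give $\lambda\ge\Lambda$. The same tree shows that $\Delta_+=l+1$ and $\Delta_-=k$. $\blacksquare$

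**Proof of Theorem 4:** Here $\psi=g$. The graph defining $\lambda_F$ is a subgraph of $G$ on $\{0,2\}^d$, so $\lambda_F\le\lambda$.

Write the adjacency matrix of a finite subgraph as $U+U'$, where $U$ records the upward edges. Kittaneh (2003) proved that every square matrix $U$ and unit vector $y$ satisfy $2|y'Uy|\le\|U\|+\|U^2\|^{1/2}$. It therefore suffices to bound both $\|U\|$ and $\|U^2\|$ by $\lambda_F$.

The norm $\|U\|$ is the largest spectral radius of the bipartite graphs between levels $\{g=t\}$ and $\{g=t+2\}$. The linear pieces of $g$ are coordinates. So by Lemma A2(ii), an edge between these levels moves one entry from $t$ to $t+2$. The map $\mu\mapsto(1\{\mu_j>t+1\})_{j\le d}$ is therefore injective on each connected component. It commutes with maxima and minima, so it sends edges to edges along which $F$ changes. Hence $\|U\|\le\lambda_F$.

By Lemma A2(i), consecutive upward edges are collinear. So $U^2$ is entrywise at most the upward matrix of the vertex set scaled by $1/2$, and $\|U^2\|\le\lambda_F$.

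For the last claim, let $B_F$ be the incidence matrix from the zeros of $F$ to the adjacent ones, so that $\lambda_F^2=\|B_FB_F'\|$. If $F=\max\{F_1,F_2\}$ on disjoint variables, then
$$B_FB_F'=B_{F_1}B_{F_1}'\otimes I+I\otimes B_{F_2}B_{F_2}',$$
so $\lambda_F^2=\lambda_{F_1}^2+\lambda_{F_2}^2$. The same holds for minima, with zeros and ones exchanged. Induction gives $\lambda_F^2=d$. $\blacksquare$

The main step toward Theorem 5 is a bound for arbitrary Lipschitz functionals of a normal mean.

**Lemma A5:** *Let $\zeta:\mathbf R^k\to\mathbf R$ be 1-Lipschitz and let $t\ge2$. There is a Borel map $\hat\zeta$ such that*
$$\sup_\mu\mathbf E\cosh\big(t\{\hat\zeta(\mu+\xi)-\zeta(\mu)\}\big)\le Ct^{(k-1)/2}e^{t^2/2},$$
*where $C$ depends only on $k$.*

**Proof:** It suffices to prove such a bound, say $R$, for the Bayes risk of every finitely supported prior $\pi$. Indeed, the estimators with risk at most $2R$ at a given $\mu$ form a convex subset of $L_2(N(0,I))$. This set is closed by Fatou's lemma, and it is bounded when $\mu=0$. By the minimax theorem for finite parameter sets, any finitely many of these sets intersect. By weak compactness, they all do.

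Minimizing pointwise shows that the Bayes risk is $\int\sqrt{p_+p_-}\,dx$, where
$$p_\pm(x)=\sum_\mu\pi_\mu e^{\pm t\zeta(\mu)}\phi(x-\mu).$$
Partition the support of $\pi$ into the nonempty cells
$$S=\{\mu\in\operatorname{supp}\pi:\ \mu/t\in z+[0,1)^k,\ \ j\le\zeta(\mu)<j+1\},\qquad(z,j)\in\mathbf Z^k\times\mathbf Z.$$
Let $p_S$ be the part of $p_-$ coming from $S$, and let $\omega_S(x)=\exp|\operatorname{dist}(x,S)-t|$. By the Cauchy–Schwarz inequality,
$$\int\sqrt{p_+p_-}\le\sum_S\Big(\int\omega_S^{-1}\Big)^{1/2}\Big(\int\omega_S\,p_+p_S\Big)^{1/2}.\tag{6.4}$$

For the first factor, let $V(r)$ be the volume of $\{\operatorname{dist}(\cdot,S)\le r\}$, so that $V(r)\le C(t+r)^k$. The Voronoi cells of $S$ are star-shaped about their sites, so $V(r)/r^k$ is nonincreasing (cf. Kneser (1951)). Hence $V(i+1)-V(i)\le C(t+i)^k/i$ for $i\ge1$, and
$$\int\omega_S^{-1}\le e^{1-t}V(1)+C\sum_{i\ge1}e^{-|i-t|}\frac{(t+i)^k}{i}\le Ct^{k-1}.\tag{6.5}$$

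For the second factor, take $\mu\in S$ and any $\nu$. Put
$$r=\|\nu-\mu\|,\qquad u=r-\zeta(\nu)+\zeta(\mu)\ge0,\qquad x_0=(\mu+\nu)/2 .$$
Then
$$e^{t\zeta(\nu)-t\zeta(\mu)}\phi(x-\mu)\phi(x-\nu)=(2\pi)^{-k}\exp\{t^2-(r/2-t)^2-tu-\|x-x_0\|^2\}.$$
Since $\zeta$ is 1-Lipschitz and varies by at most one on $S$, we have $\operatorname{dist}(\nu,S)\ge r-u-1$. It follows that $r/2-u-1\le\operatorname{dist}(x_0,S)\le r/2$, and hence
$$\omega_S(x)\le\exp\{\|x-x_0\|+|r/2-t|+u+1\}.$$
Multiply the last two displays and integrate over $x$. As $t\ge2$, the result is at most
$$Ce^{t^2}e^{-2|r-2t|-u}\le Ce^{t^2}e^{-r/t-|\zeta(\nu)-\zeta(\mu)-2t|}\le Ce^{t^2}b_S(\nu),$$
where $b_S(\nu)\equiv\exp\{-\|\nu/t-z\|-|\zeta(\nu)-j-2t|\}$. Summing over $(z,j)$ gives $\sum_Sb_S(\nu)\le C$ for every $\nu$.

By (6.5) and a second use of the Cauchy–Schwarz inequality, (6.4) is at most
$$Ct^{(k-1)/2}e^{t^2/2}\sum_S\Big(\pi(S)\int b_S\,d\pi\Big)^{1/2}\le Ct^{(k-1)/2}e^{t^2/2}.\qquad\blacksquare$$

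**Proof of Theorem 5:** Rotate so that the first axis is parallel to $\Sigma^{-1/2}\mathbf 1_d$. Translation equivariance and $\|\nabla\psi\|\le1$ give
$$\psi(x_1,y)=\alpha x_1+\gamma\zeta(y),\qquad\alpha>0,\quad\gamma\ge0,\quad\alpha^2+\gamma^2=1,$$
where $\zeta$ is 1-Lipschitz on $\mathbf R^{d-1}$. If $\gamma=0$, then $J(c)\le1$ by Lemma A1(ii). Otherwise take $\hat\zeta$ from Lemma A5 with $t=\gamma c$, and let $\delta(x_1,y)=\alpha x_1+\gamma\hat\zeta(y)$. The error is $\alpha\xi_1+\gamma Y$, where $Y$ is independent of $\xi_1$ and
$$\mathbf Ee^{\pm c\gamma Y}\le Cc^{(d-2)/2}e^{\gamma^2c^2/2}.$$

For the power loss, $\Psi_c(y)\le e^{cy-c^2}$ bounds the risk by $Cc^{(d-2)/2}e^{-c^2/2}$. For the indicator loss, we use that for all real $u$ and all $b>0$,
$$\bar\Phi(u)=e^{b^2/2}\int_u^\infty e^{-bx}\phi(x-b)\,dx\le b^{-1}e^{b^2/2-bu}.$$
Conditioning on $Y$ and taking $b=\alpha c$ bounds the risk by $C(\alpha c)^{-1}c^{(d-2)/2}e^{-c^2/2}$. In both cases the risk is $O(c^{(d-2)/2}\rho_c)$ uniformly in $\mu$, and Lemma A1(ii) gives the upper bound.

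In the example, $\zeta(y)=\|y\|$ and $\gamma>0$. For every unit vector $e\in\mathbf R^{d-1}$, the point $2(\alpha,\gamma e)$ is a neighbor of the origin. Choose $N\asymp c^{d-2}$ of these edges with midpoints $4/c$ apart. Let $w^2$ be $1/2$ at the origin and $1/(2N)$ at each other endpoint. Lemma A3 with $T=1$ gives $J(c)\ge(q_1-o(1))\sqrt N/2$, which is the lower bound.

Finally, we verify the remark after Theorem 5. We have $\psi(x)\ge a'x$ for each of the $N$ directions $a$. So at $\mu=0$, each of the $N$ disjoint cylinders in the proof of Lemma A3 contributes at least a constant multiple of $\rho_c$ to the risk of the unadjusted plug-in estimator. $\blacksquare$

## References

Aaronson, S., S. Ben-David, R. Kothari, S. Rao and A. Tal (2021). Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. *STOC 2021*; arXiv:2010.12629.

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* 22.

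Bishop, T. A. (1980). Improved fixed-width confidence intervals for the largest normal mean. *Communications in Statistics: Theory and Methods* 9.

Blumenthal, S. and A. Cohen (1968). Estimation of the larger of two normal means. *Journal of the American Statistical Association* 63.

Chernozhukov, V., S. Lee and A. Rosen (2013). Intersection bounds: estimation and inference. *Econometrica* 81.

Dudewicz, E. J. and Y. L. Tong (1971). Optimal confidence intervals for the largest location parameter. In *Statistical Decision Theory and Related Topics*. Academic Press.

Ermakov, M. (2012). The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. *Electronic Journal of Statistics* 6.

Evans, L. C. and W. Gangbo (1999). Differential equations methods for the Monge–Kantorovich mass transfer problem. *Memoirs of the American Mathematical Society* 137.

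Fang, Z. (2014). Optimal plug-in estimators of directionally differentiable functionals. Working paper.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium* 1.

Hirano, K. and J. Porter (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics* 190.

Kittaneh, F. (2003). A numerical radius inequality and an estimate for the numerical radius of the Frobenius companion matrix. *Studia Mathematica* 158.

Kneser, M. (1951). Über den Rand von Parallelkörpern. *Mathematische Nachrichten* 5.

Le Cam, L. (1972). Limits of experiments. *Proceedings of the Sixth Berkeley Symposium* 1.

Ponomarev, K. (2022). Efficient estimation of directionally differentiable functionals. Working paper.

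Puhalskii, A. and V. Spokoiny (1998). On large-deviation efficiency in statistical inference. *Bernoulli* 4.

Song, K. (2014a). Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps. *Journal of Multivariate Analysis* 125.

Song, K. (2014b). Minimax estimation of nonregular parameters and discontinuity in minimax risk. arXiv:1403.2434.

Takatsu, K. and A. K. Kuchibhotla (2024). Generalized van Trees inequality: local minimax bounds for non-differentiable functionals and irregular statistical models. arXiv:2405.06437.

Tong, Y. L. (1973). An asymptotically optimal sequential procedure for the estimation of the largest mean. *Annals of Statistics* 1.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zeytinoglu, M. and M. Mintz (1984). Optimal fixed size confidence procedures for a restricted parameter space. *Annals of Statistics* 12.
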